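\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bmg}{\bm{g}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Systematic Fountain Bound for the Binary Erasure Channel With Stop Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Systematic transmission followed by random linear fountain coding yields a zero-error variable-length stop-feedback (VLSF) code with $2^k$ messages for the binary erasure channel. Yang, Yavas, Kostina, and Wesel derived an achievability bound from this scheme, with decoding allowed after every symbol, by means of a phase-type distribution, its generating function, and a matrix inversion. This paper proves their bound in a few lines, for every $k\ge1$ and every erasure probability $p\in[0,1)$. The rank seen by the decoder leaves each value at most once, and the bound follows by adding the probabilities of disjoint events. No Markov chain theory or waiting-time distribution is needed. Applied to parity checks drawn from random bases, the same count gives an explicit bound that is strictly smaller whenever $k\ge2$ and $0<p<1$.
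\end{abstract}

\section{Introduction}

A link that uses incremental redundancy keeps sending coded symbols until the receiver acknowledges the message. Polyanskiy \emph{et al.} \cite{Polyanskiy2011} modeled such a link by a variable-length stop-feedback (VLSF) code, in which feedback determines when transmission ends but not what is transmitted. On the binary erasure channel (BEC), the receiver can wait until the unerased symbols determine the message. It then never errs, and the quantity to be bounded is the average blocklength.

Devassy \emph{et al.} \cite{Devassy2016} obtained such a bound for $k$-bit messages from random linear fountain coding (RLFC). Their rate falls $23.4\%$ short of capacity at $k=3$, and they asked whether this gap is fundamental. Yang \emph{et al.} \cite[Th.~12]{Yang2022} improved the bound by systematic transmission followed by RLFC (ST-RLFC), showing that the gap vanishes with the erasure probability. This is the main coding theorem of \cite{Yang2022}, and it reappears as the central result of \cite{YangWesel2023}. Both papers prove it in the same way. They model the rank of the received equations as an absorbing Markov chain, write down the phase-type distribution of the absorption time, differentiate its generating function, and invert a $k\times k$ matrix.

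Related expectations have been computed by adding waiting times, as in the coupon collector's problem. Bertuzzo \emph{et al.} \cite[Th.~3]{Bertuzzo2025} sum geometric random variables to find the mean number of random columns of a simplex code needed for full rank. Su \emph{et al.} \cite{Su2019} analyze systematic network coding by conditioning on the number of uncoded packets received and treating the remaining ranks one at a time. For general monotone processes driven by a Markov chain, Doerr and K\"otzing \cite[Th.~9]{Doerr2021}, refining Wegener's fitness level method \cite{Wegener2001}, bound a hitting time by a sum of visit probabilities divided by leaving probabilities. These are the closest arguments known to us, and the decomposition by rank used below is taken from this line of work.

In this paper, we prove \cite[Th.~12]{Yang2022} at full strength without analyzing any waiting time. We use only the probability that the rank increases at a fixed time, together with the fact that the rank leaves each value at most once. Balancing exits against occupancy is a standard device in applied probability; our observation is that it suffices for the whole theorem. The proof relies on none of the results cited above. It also tolerates dependent parity checks, which leads to a strictly better bound when $k\ge2$ and the erasure probability lies in $(0,1)$. The results of \cite{Yang2022} on codes with finitely many decoding times, including the procedures for optimizing those times, are a separate subject and are not treated here.

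Section~\ref{sec: prelim} fixes the model and recalls the bound of Devassy \emph{et al.} Section~\ref{sec: main} contains the short proof and compares it with earlier arguments. Section~\ref{sec: bases} derives the improved bound, and Section~\ref{sec: conclusion} closes with open questions.

\section{Preliminaries}\label{sec: prelim}

\subsection{Notation and Channel Model}

We write $\N=\{0,1,\dots\}$, $\FF_2$ for the binary field, $\bm{e}_1,\dots,\bm{e}_k$ for the standard basis of $\FF_2^k$, and $\ind_A$ for the indicator of an event $A$.

The BEC$(p)$, $p\in[0,1)$, erases each input bit with probability $p$ and otherwise delivers it unchanged. Erasures are independent of one another, of the message, and of the choice of code. The capacity is $C=1-p$. For fixed $k\ge1$ and $0\le i\le k-1$, put
\begin{align}
  F(i)\triangleq\sum_{j=0}^{i}\binom{k}{j}(1-p)^jp^{k-j},\qquad
  a_i\triangleq\frac{2^k-1}{2^k-2^i}.
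\end{align}
Thus $F(i)$, written $F(i;k,1-p)$ in \cite{Yang2022}, is the probability that at most $i$ out of $k$ symbols are unerased.

\subsection{Zero-Error VLSF Codes}

\begin{definition}\label{def: code}
A deterministic $(l,\N,2^k,0)$ VLSF code assigns an infinite binary codeword to each of $2^k$ equiprobable messages. It also specifies a stopping time $\tau$ of the channel outputs $Y_1,Y_2,\dots$ with $\E[\tau]\le l$, and a decoder that recovers the message from $Y_1,\dots,Y_\tau$ with probability one.
\end{definition}

The symbol $\N$ records that every time is a permitted decoding time. The definition in \cite{Yang2022} also allows common randomness on a finite alphabet, so it includes the codes of Definition~\ref{def: code}.

\subsection{A Previous Bound for the BEC}

For comparison only, we recall that for each $k\ge1$ and $p\in[0,1)$, \cite[Th.~9]{Devassy2016} provides an $(l,\N,2^k,0)$ VLSF code with
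\begin{align}
  l\le\frac1C\bigg(k+\sum_{i=1}^{k-1}\frac{2^i-1}{2^k-2^i}\bigg). \label{eq: Devassy}
\end{align}

\section{A Short Proof of the ST-RLFC Bound}\label{sec: main}

\subsection{Systematic Linear Codes and the Rank Decoder}\label{subsec: scheme}

We use the encoder and decoder of \cite{Yang2022}. Take columns $\bmg_1,\bmg_2,\ldots\in\FF_2^k$ with $\bmg_n=\bm{e}_n$ for $n\le k$. For the message $\bm{b}\in\FF_2^k$, the encoder sends $\bmg_n^\top\bm{b}$ at time $n$. Call a column unerased if its symbol is unerased. Let $V_n$ be the span of the unerased columns among $\bmg_1,\dots,\bmg_n$, and define
\begin{align}
  S_n\triangleq\dim V_n,\qquad \tau\triangleq\inf\{n: S_n=k\}.
\end{align}
At time $\tau$ the received equations have the unique solution $\bm{b}$, which the decoder outputs. Hence every fixed column sequence with $\E[\tau]\le l<\infty$ is a deterministic $(l,\N,2^k,0)$ VLSF code.

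\subsection{The Achievability Bound}

\begin{theorem}[Th.~12, \cite{Yang2022}]\label{theorem: main}
Let $k\ge1$ be an integer and let $p\in[0,1)$. The BEC$(p)$ admits a deterministic $(l,\N,2^k,0)$ VLSF code with
\begin{align}
  l\le L\triangleq k+\frac1C\sum_{i=0}^{k-1}\frac{2^k-1}{2^k-2^i}F(i). \label{eq: main}
\end{align}
\end{theorem}

\begin{IEEEproof}
Draw $\bmg_{k+1},\bmg_{k+2},\dots$ independently and uniformly from the $2^k-1$ nonzero vectors, and fix $0\le i<k$. The rank increases at time $n+1$ exactly when $\bmg_{n+1}$ is unerased and lies outside $V_n$. A subspace of dimension $i$ misses $2^k-2^i$ nonzero vectors, so for $n\ge k$,
\begin{align}
  \Prob[S_n=i<S_{n+1}]=\frac{C}{a_i}\,\Prob[S_n=i]. \label{eq: step}
\end{align}
The rank never decreases. The events $\{S_n=i<S_{n+1}\}$, $n\ge k$, are therefore disjoint, and each implies $S_k\le i$. Since $S_k$ counts the unerased symbols among the first $k$,
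\begin{align}
  \sum_{n\ge k}\Prob[S_n=i<S_{n+1}]\le\Prob[S_k\le i]=F(i). \label{eq: once}
\end{align}
Now $\tau\ge k$, and $\tau>n$ if and only if $S_n<k$. By \eqref{eq: step} and \eqref{eq: once},
\begin{align}
  \E[\tau]=k+\sum_{i=0}^{k-1}\sum_{n\ge k}\Prob[S_n=i]
  \le k+\sum_{i=0}^{k-1}\frac{a_i}{C}F(i)=L. \label{eq: sum}
\end{align}
The left side averages over column sequences, so some fixed sequence has average blocklength at most $L$.
\end{IEEEproof}

All the summands in \eqref{eq: sum} are nonnegative, so the proof does not presuppose that $\tau$ is finite.

\begin{remark}
The exact ensemble average computed in \cite{Yang2022} also follows. By \eqref{eq: sum}, $\tau$ is finite almost surely. The rank rises in unit steps, so after time $k$ it leaves every value $i$ with $S_k\le i<k$. Thus \eqref{eq: once} and \eqref{eq: sum} are equalities.
\end{remark}

\begin{remark}
As in \cite[Cor.~2]{Yang2022}, one can use $kC=\E[S_k]=\sum_{i=0}^{k-1}(1-F(i))$ to compare \eqref{eq: main} with \eqref{eq: Devassy}. It gives
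\begin{align}
  L=\frac1C\bigg(k+\sum_{i=1}^{k-1}\frac{2^i-1}{2^k-2^i}F(i)\bigg),
\end{align}
which is \eqref{eq: Devassy} with the $i$th summand scaled by $F(i)\le1$. For fixed $k$, each $F(i)$ tends to $0$ as $p\to0$, and so does the gap to capacity.
\end{remark}

\subsection{Comparison With Earlier Arguments}

The proofs in \cite[App.~B]{Yang2022} and \cite[Sec.~IV-A]{YangWesel2023} start from the same two facts as ours: the binomial law of $S_k$ and the one-step probability $C/a_i$. They go on to build the transition matrix with transient block $T$, express the law of the absorption time through powers of $T$, sum a matrix series for its generating function, differentiate, and factor and invert $I-T$. Inequality \eqref{eq: once} and the tail sum in \eqref{eq: sum} replace all of these steps.

The waiting-time method of \cite{Bertuzzo2025,Doerr2021} can also be adapted to prove Theorem~\ref{theorem: main}, and it is much nearer to our proof. It restarts the process at the random time at which rank $i$ is entered and then evaluates the mean holding time, through the geometric distribution in \cite{Bertuzzo2025} and through the additive drift theorem in \cite[Lem.~3]{Doerr2021}. Our proof needs neither the restart nor the holding time. Equation \eqref{eq: step} concerns two consecutive deterministic times, and \eqref{eq: once} holds whatever the joint law of the parity columns. The next section takes advantage of this.

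\section{VLSF Codes From Random Bases for BEC}\label{sec: bases}

The systematic symbols are efficient because their columns are linearly independent. We now give every later block of $k$ columns the same property. This section is not needed for Theorem~\ref{theorem: main}.

\begin{theorem}\label{theorem: bases}
Let $k\ge1$ be an integer and let $p\in[0,1)$. The BEC$(p)$ admits a deterministic $(l,\N,2^k,0)$ VLSF code with $l\le L-\Delta$, where
\begin{align}
  \Delta\triangleq\frac1C\sum_{j=1}^{k-1}\frac{2^j-1}{2^k-2^j}\big(1-F(j)\big)F(k-1-j).
\end{align}
If $k\ge2$ and $0<p<1$, then $\Delta>0$.
\end{theorem}

\begin{IEEEproof}
In the code of Section~\ref{subsec: scheme}, divide time into consecutive blocks of length $k$. The first block is systematic. Fill each later block with an independent, uniformly random ordered basis of $\FF_2^k$. For $n\ge k$, let $J_n\in\{0,\dots,k-1\}$ be the number of unerased columns that precede $\bmg_{n+1}$ in its block. They span a subspace $W_n\subseteq V_n$ of dimension $J_n$.

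Condition on the erasure pattern and the unerased columns up to time $n$. Then $\bmg_{n+1}$ is uniform on $\FF_2^k\setminus W_n$, because all linearly independent tuples in given positions have equally many completions to an ordered basis. If $S_n=i<k$, the rank therefore increases with conditional probability $C(2^k-2^i)/(2^k-2^{J_n})=Ca_{J_n}/a_i$. In place of \eqref{eq: step}, we obtain
\begin{align}
  \Prob[S_n=i<S_{n+1}]=\frac{C}{a_i}\,\E\big[a_{J_n}\ind_{\{S_n=i\}}\big]. \label{eq: step2}
\end{align}
Substitute \eqref{eq: step2} into \eqref{eq: once}, multiply by $a_i/C$, and sum over $i$. Since $\E[\tau]=k+\sum_{n\ge k}\Prob[S_n<k]$, the result is
\begin{align}
  \E[\tau]+\sum_{j=1}^{k-1}(a_j-1)\sum_{n\ge k}\Prob[J_n=j,\,S_n<k]\le L, \label{eq: gain}
\end{align}
where we used $a_0=1$ and $a_j-1=(2^j-1)/(2^k-2^j)\ge0$.

We bound the inner sum from below by its terms with $k\le n<2k$. For these $n$, the variable $J_n$ counts the unerased symbols at times $k+1,\dots,n$. It is independent of $S_k$, and $S_n\le S_k+J_n$. Hence
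\begin{align}
  \Prob[J_n=j,\,S_n<k]\ge\Prob[J_n=j]\,F(k-1-j). \label{eq: second}
\end{align}
Moreover, $C\,\Prob[J_n=j]$ is the probability that the $(j+1)$th unerased symbol of the second block arrives at time $n+1$, so
\begin{align}
  C\sum_{n=k}^{2k-1}\Prob[J_n=j]=1-F(j). \label{eq: arrivals}
\end{align}
Together, \eqref{eq: gain}--\eqref{eq: arrivals} give $\E[\tau]\le L-\Delta$, and some fixed column sequence does at least as well as this average. Finally, if $0<p<1$, then $0<F(i)<1$ for $0\le i<k$, so $\Delta>0$ for $k\ge2$.
\end{IEEEproof}

As an example, take $k=3$ and the BEC$(0.5)$. The bound \eqref{eq: Devassy} is $47/6\approx7.833$, and Theorem~\ref{theorem: main} gives $L=359/48\approx7.479$. Here $\Delta=41/384$, so Theorem~\ref{theorem: bases} gives $L-\Delta\approx7.372$.

\section{Conclusion}\label{sec: conclusion}

The ST-RLFC bound for zero-error VLSF codes with $2^k$ messages follows from a one-step probability and the fact that the rank leaves each value at most once. The same count shows that the bound is not the minimum average blocklength for any $k\ge2$ and $0<p<1$. We do not claim that Theorem~\ref{theorem: bases} is optimal, and both proofs select a code by averaging. Determining the minimum, and finding explicit column sequences that attain these bounds, are left open here.

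\end{document}
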